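# Informative Nash Equilibria Are Hard to Approximate in the Community Formation Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Liu, Sun and Wang detect overlapping communities by computing a local equilibrium of a game in which each agent gains a personalized modularity and pays a fee $c$ per membership. We determine how far this solution can be pushed toward a Nash equilibrium in polynomial time, when $c$ is part of the input.

For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to find a profile of total utility at least $\varepsilon$ in which each agent obtains an $\varepsilon$ fraction of her best-response utility. This holds even if a Nash equilibrium of total utility at least $1-\varepsilon$ exists and a local equilibrium meeting that bound is given. For regret relative to an agent's degree, the threshold is exactly $1/e$. This regret can be reached without lowering the potential of the game, whereas any smaller constant is NP-hard to reach, even with a sufficiently small constant loss of potential.

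The hard networks are simple and unweighted, with $m$ edges and a fee $1/m<c\le m^{\varepsilon-1}$. Heavy overlap is essential: a profile of bounded average overlap can be turned efficiently into an exact Nash equilibrium, with an arbitrarily small constant loss of potential.

## 1 Introduction

People belong to many social groups, and they choose these groups themselves. The *community formation game* of Chen, Liu, Sun and Wang [6] builds a detection method on this observation. Each node of a network selects a set of communities, is rewarded by a personalized form of Newman's modularity [15], and pays for her memberships. The intended solution is a Nash equilibrium. For computational reasons, the algorithm of [6] returns a *local* equilibrium, in which nobody benefits from joining, leaving or switching one community.

The evidence that this retreat is necessary has two gaps. First, the hardness lemma of [6] concerns some game with locally linear utilities, rather than the modularity game that the algorithm plays. Second, the modularity game has trivial Nash equilibria, such as the one in which nobody joins anything. The real question is whether one can compute a nearly stable profile that says something about the network.

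We measure how informative a profile is by its *welfare*, the sum of all utilities. In our instances the welfare is at most $1+o(1)$, and the trivial equilibrium has welfare $o(1)$. We prove the following.

- **No constant factor is achievable** (Theorem 1). Given a local equilibrium of welfare at least $1-\varepsilon$, it is NP-hard to keep welfare $\varepsilon$ while giving every agent an $\varepsilon$ fraction of her best-response utility. This is so although an exact equilibrium of welfare at least $1-\varepsilon$ exists.
- **The additive threshold is $1/e$** (Theorems 2 and 3). One extra greedy operation bounds every agent's regret by a $1/e$ fraction of her normalized degree, and never lowers the potential. Unless P = NP, no efficient algorithm that nearly preserves the potential achieves a smaller constant.
- **Small overlap is easy** (Theorem 4). If agents hold boundedly many memberships on average, weighted by degree, then an exact equilibrium of nearly the same potential can be found efficiently.

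The lower bounds use fees with $1/m<c\le m^{\varepsilon-1}$. These satisfy the hypotheses of the existence and convergence theorems of [6], but exceed the value $c=1/m$ used in its experiments.

Hardness of best responses does not imply these bounds. A best response solves a covering problem whose sets are the communities, and the algorithm chooses those communities. It may merge, split, thin out or discard them until every covering problem is easy, as Theorem 4 does. We therefore construct a network in which *every* profile of constant welfare presents a hard covering problem to a constant fraction of the agents.

### 1.1 Related work

The closest result is Lemma 1 of [6], discussed above. Later game-based detection methods, such as [2], change the utilities or the dynamics. We know of no earlier hardness result for approximate equilibria of the personalized modularity game.

Maximizing modularity over partitions is NP-hard [5] and APX-hard [7]. On weighted graphs it cannot be approximated within any factor unless P = NP [8]. In our setting optimization is not the obstacle, since a nearly optimal profile is supplied.

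Deciding whether a good equilibrium exists is hard in many games. Examples include bimatrix games [13], a network formation game [4], and hedonic games motivated by community structure [16]. In our instances a good equilibrium always exists. Converting a given profile into an equilibrium of comparable quality is called *Nashification* by Feldmann et al. [12], who do it efficiently for routing on parallel links.

We use several known tools. Our set systems are a variant of Feige's construction [10]. Feige et al. [11] established the tight greedy guarantee for coverage minus cost, which is the source of the constant $1/e$. Our expanders come from a powering construction in the style of Alon et al. [1]. We also use the Efron–Stein decomposition [9] and a fourth-moment argument of the kind familiar from [14]. Merging communities at a small loss of modularity is known for partitions [7]. What is new here is a reduction that works however the algorithm chooses the communities.

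Section 2 defines the game and states the lower bounds. Section 3 gives the algorithms, and Section 4 proves the lower bounds.

## 2 The game and its approximate equilibria

### 2.1 Community formation game

Let $G$ be a simple undirected graph with $n$ nodes, $m$ edges and no isolated node. Write $\pi_i=d_i/2m$, where $d_i$ is the degree of $i$, and $\pi(C)=\sum_{i\in C}\pi_i$. Agent $i$ chooses a possibly empty set of labels $L_i\subseteq[k]$, where $n\le k\le\mathrm{poly}(n)$.

In a profile $\mathcal L$, the community of label $a$ is $C_a=\{i:a\in L_i\}$. Let $\mathrm{cov}_i$ be the fraction of the neighbors of $i$ who share a label with her. The utility of [6] is
$$u_i=\pi_i\Big(\mathrm{cov}_i-\sum_{a\in L_i}\pi(C_a)\Big)-c(|L_i|-1).$$
We take $0<c\le1$ and, as in the convergence theorem of [6], assume that $4cm^2$ is an integer.

Let $\mathrm{cov}$ be the fraction of edges whose ends share a label. The total gain and total loss are
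$$g=\mathrm{cov}-\sum_a\pi(C_a)^2,\qquad \ell=c\sum_i(|L_i|-1).$$
The *welfare* and the *potential* are
$$W=g-\ell,\qquad \Psi=g-2\ell-\sum_i\pi_i^2|L_i|.$$
Up to a factor $-2$, this is the potential of [6], with an extra term for each agent's contribution to her own communities.

**Lemma 1.** *A unilateral deviation changes $\Psi$ by twice the change in the deviator's utility. Every sequence of strictly improving deviations has polynomial length. Moreover, $W\ge\Psi-cn$.*

*Proof.* The gain of $i$ has the form $\sum_{j\ne i}t_{ij}-\pi_i^2|L_i|$, where $t_{ij}=t_{ji}$ depends only on $L_i$ and $L_j$. Hence $\Psi/2=\sum_{i<j}t_{ij}-\sum_i\pi_i^2|L_i|-\ell$, which gives the first claim. The second holds because $4m^2u_i$ is an integer and $|\Psi|=O(nk)$. The third follows from $\ell\ge-cn$. □

### 2.2 Limits of efficient computation

**Definition 1.** *Let $u_i^*$ be the best-response utility of agent $i$. She is* $\varepsilon$-content *if $u_i\ge\varepsilon u_i^*$. Her* regret *is $(u_i^*-u_i)/\pi_i$. A profile is a* local equilibrium *if no agent gains by adding, removing or replacing one label.*

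The empty strategy shows that $u_i^*\ge c>0$. A profile is a Nash equilibrium exactly when all regrets are zero.

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there is $\delta>0$ such that, unless P = NP, no polynomial-time algorithm solves the following problem.*

*The input is a game with $c\le m^{\varepsilon-1}$ that has a Nash equilibrium of welfare at least $1-\varepsilon$, together with a local equilibrium of welfare at least $1-\varepsilon$. The output is a profile of welfare at least $\varepsilon$ in which all but at most $\delta n$ agents are $\varepsilon$-content.*

**Theorem 2.** *For every $\varepsilon\in(0,1/e)$ there is $\delta>0$ such that, unless P = NP, no polynomial-time algorithm solves the following problem.*

*The input is a game with $c\le m^{\varepsilon-1}$ and a local equilibrium $\mathcal L^0$. The output is a profile of potential at least $\Psi(\mathcal L^0)-\delta$ in which all but at most $\delta n$ agents have regret at most $1/e-\varepsilon$.*

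The second problem also always has a solution, since a maximizer of $\Psi$ is a Nash equilibrium. In neither problem must the output be a local equilibrium or be reachable by improving moves.

## 3 Two simple algorithms

We first show that the constant in Theorem 2 is optimal. The greedy estimate is that of [11], and we include its proof for completeness.

**Theorem 3.** *From any profile $\mathcal L^0$ one can compute in polynomial time a local equilibrium of potential at least $\Psi(\mathcal L^0)$ in which every regret is at most $1/e$.*

*Proof.* For agent $i$, give label $a$ the price $\pi(C_a\cup\{i\})+c/\pi_i$. Then $(u_i-c)/\pi_i$ is her coverage minus her total price. Her *greedy strategy* starts from the empty set and repeatedly adds a label with the largest ratio of new coverage to price, as long as this ratio exceeds 1.

Let a best response have coverage $y^*$ and price $p^*\le y^*$. If $p^*=0$, the greedy strategy is optimal. Otherwise, at coverage $y<y^*-p^*$, some label has ratio at least $(y^*-y)/p^*>1$. Coverage beyond $y^*-p^*$ is bought only at a profit. The greedy value is therefore at least
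$$\int_0^{y^*-p^*}\Big(1-\frac{p^*}{y^*-y}\Big)dy=y^*-p^*-p^*\ln\frac{y^*}{p^*}\ge y^*-p^*-\frac1e.$$
Now let agents join, leave, switch or adopt their greedy strategy whenever this is strictly improving. By Lemma 1 the process ends in polynomial time, and its final profile has the required properties. □

The *overlap* of a profile is $\nu=\sum_i\pi_i|L_i|=\sum_a\pi(C_a)$.

**Theorem 4.** *Given $\delta>0$ and a profile $\mathcal L^0$ of overlap $\nu$, one can compute a Nash equilibrium of potential at least $\Psi(\mathcal L^0)-\delta$ in time $2^{2\nu^2/\delta}\,\mathrm{poly}(n)$.*

*Proof.* If $\nu=0$, the profile is already an equilibrium. Otherwise keep each community of volume $\pi(C_a)\ge\delta/2\nu$. Pack the others into groups of total volume between $\delta/2\nu$ and $\delta/\nu$, with at most one lighter group, and merge each group into one community.

At most $2\nu^2/\delta+1$ labels remain. Coverage does not fall, no $|L_i|$ grows, and $\sum_a\pi(C_a)^2$ grows by at most $(\delta/\nu)\nu=\delta$. Now run best-response dynamics on these labels by exhaustive search. The result is an equilibrium of the whole game, since a label that nobody else holds only lowers an agent's utility. □

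## 4 Hard networks

### 4.1 Set systems

We start from Label Cover. An instance is a simple biregular bipartite graph with alphabets $\Sigma,\Sigma'$ and a map $p_{vw}:\Sigma\to\Sigma'$ on each edge, where $v$ is the left end and $w$ the right end. An assignment satisfies $vw$ if $p_{vw}$ maps the value of $v$ to the value of $w$.

For every $\gamma>0$, it is NP-hard to distinguish satisfiable instances from those in which every assignment satisfies at most a $\gamma$ fraction of the edges. The degrees and alphabets depend only on $\gamma$ [3, 17, 10].

**Lemma 2.** *For every $\gamma\in(0,1)$ there are integers $D,D'$ with the following property. Consider indexed families of at most $D'h$ sets of size $D$ on $Dh$ elements, with each element in at most $D'$ sets. It is NP-hard to distinguish these two cases.*

- *Yes: some $h$ sets partition the elements.*
- *No: (i) for every integer $z\ge2$, a subfamily covering each element fewer than $z$ times has at most $z^3\gamma h$ sets; and (ii) for $0\le\theta\le3$, a subfamily of at most $\theta h$ sets covers at most a $1-e^{-\theta}+4\gamma^{1/4}$ fraction of the elements.*

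*Proof.* Let $h$ be the number of left vertices. The elements are the pairs $(w,\psi)$, where $w$ is a right vertex and $\psi$ maps $\Sigma'$ to the neighbors of $w$. For each left vertex $v$ and each $x\in\Sigma$, put
$$X_{v,x}=\{(w,\psi):w\sim v,\ \psi(p_{vw}(x))=v\}.$$
Biregularity gives the size conditions. The sets selected by a satisfying assignment partition the elements. Now suppose that at most a $\gamma$ fraction of the edges can be satisfied.

(i) Let $I_w$ consist of the values $p_{vw}(x)$ over the chosen sets $X_{v,x}$ with $v\sim w$. A suitable element $(w,\psi)$ lies in at least $|I_w|$ chosen sets, so $|I_w|<z$.

Give each $v$ that has a chosen set one of its chosen values, and give each $w$ a random value from $I_w$. Each edge at such a $v$ is satisfied with probability at least $1/z$. Hence there are at most $z\gamma h$ such vertices $v$.

Fix one of them and a neighbor $w$. Chosen sets at $v$ with the same projection to $w$ share an element. So $v$ has fewer than $z^2$ chosen sets, which proves (i).

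(ii) Let $f_w(y)$ be the fraction of the neighbors of $w$ that have a chosen value projecting to $y$. Put $s_w=\sum_yf_w(y)$ and $m_w=\max_yf_w(y)$. Since $0\le e^{-f}-(1-f)\le f^2$, the uncovered fraction of the elements at $w$ is
$$\prod_y(1-f_w(y))\ge e^{-s_w}-\min(1,m_ws_w)\ge e^{-s_w}-\sqrt{m_ws_w}.$$
Biregularity gives $\mathbb E s_w\le\theta$.

At most a $\theta\sqrt\gamma$ fraction of the left vertices have more than $\gamma^{-1/2}$ chosen values. Assign each other left vertex a random chosen value, if it has one, and assign each $w$ a maximizer of $f_w$. This shows $\sqrt\gamma\,(\mathbb E m_w-\theta\sqrt\gamma)\le\gamma$, so $\mathbb E m_w\le4\sqrt\gamma$. The inequalities of Jensen and Cauchy–Schwarz now give (ii). □

### 4.2 The network

The network consists of a large *base* with planted overlapping communities, and of *probes* that encode the set system.

Besides the set system, the construction uses the following constants:

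- a number $\eta\le1/4$ with $1/\eta$ an integer;
- integers $F\ge2$ and $\kappa=\lceil4/\varepsilon\rceil$;
- a finite list of *types* $(R,t)$, which are pairs of positive integers;
- an integer $r$ exceeding $D'R$ for every type.

Let $\mu$ be the power of two in $[h^{11},2h^{11})$, and put
$$q=\mu^2,\qquad Q=q^r,\qquad \zeta=h^{-3}.$$
We may assume that $h$ is large. All asymptotic estimates refer to $h\to\infty$ and are uniform over profiles and probes.

**Expanders.** Let $\Xi=\mathbb F_Q^\kappa$. For $Z\subseteq\mathbb F_Q$, join two points of $\Xi$ if their difference is $y(1,x,\dots,x^{\kappa-1})$ with $y\ne0$ and $x\in Z$. This is a simple graph of degree $(Q-1)|Z|$.

Its nontrivial characters correspond to nonzero polynomials of degree less than $\kappa$. A polynomial with $j$ roots in $Z$ gives the eigenvalue $jQ-|Z|$. Thus the nontrivial normalized eigenvalues have absolute value at most $\kappa/|Z|$.

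Let $\Gamma_1$ be such a graph with $|Z|=DFq/\eta$, and let $\Gamma_2$ be the one with $Z=\mathbb F_Q$. For both, the eigenvalue bound is at most $\kappa/q$.

**Base.** Let $\Omega$ be the set of polynomials over $\mathbb F_q$ of degree less than $2r$. The values of a random $P\in\Omega$ are $2r$-wise independent. Put
$$B=\Omega\times\Xi,\qquad N=|B|,\qquad S=|\Omega|(Q-1).$$
Fix a set $J\subseteq\mathbb F_q$ of $\mu$ *directions*. For $j\in J$ and $y\in\mathbb F_q$, the *block* $\lambda=(j,y)$ is $\{(P,\xi):P(j)=y\}$.

Join $(P,\xi)$ and $(P',\xi')$ if they share a block and $\xi\xi'$ is an edge of $\Gamma_1$. A base node has $s=DFS/\eta$ neighbors in each of her $\mu$ blocks, and $s/q$ neighbors in the intersection of any two of them. So $B$ induces a regular graph of degree $\mu s(1-O(1/\mu))$.

**Probes.** Fix a type $(R,t)$. Give each set $X$ of the system $R$ *slots*, and give each element $t$ *cells*. A cell consists of $r$ slots: those of all sets containing its element, and one or more filler slots used in no other cell. The *cells of $X$* are the cells of its elements. With $A=Dt$, each set has $A$ cells and there are $Ah$ cells in all.

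Identify the $O(h)$ slots with distinct elements of $\mathbb F_q$, and fix a map $\phi:\mathbb F_q\to J$ with equal fibers. A *placement* is a pair $(P_1,P_2)$ of polynomials over $\mathbb F_q$ of degree less than $r$. It assigns to slot $x$ the block $\lambda_x=(\phi(P_1(x)),P_2(x))$.

Under a random placement, any $r$ slots receive independent uniform blocks. With probability $1-O(h^2/\mu)$ the placement is *proper*, meaning that all slots receive distinct directions.

Create one probe for each type, each proper placement and each $\xi_0\in\Xi$. For this probe, the *region* of a cell consists of the nodes $(P,\xi)$ that lie in all $r$ blocks of the cell and have $\xi$ adjacent to $\xi_0$ in $\Gamma_2$. Join the probe to every node of her regions.

A region has exactly $S$ nodes, and two regions of the same probe share at most $S/q$ nodes. So the degree of a probe is $S(Ah-O(h^2/q))$, and at most $SAh$. There are $(1-o(1))N$ probes of each type, and at most $N$.

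**Fee.** Set $c=DFS/2m=\eta s/2m$. The construction takes polynomial time, and $4cm^2$ is an integer. Since $S\le Q^3$ and $m\ge Q^\kappa$, we have $1/m<c\le m^{\varepsilon-1}$.

The edges at probes form an $O(h/\mu)$ fraction of all edges. Consequently
$$2m=(1+o(1))N\mu s,\qquad cN=(1+o(1))\eta/\mu,\qquad cn=o(1),$$
and every node set $C$ with $|C\cap B|=\alpha N$ satisfies
$$(1-O(h/\mu))\,\alpha\le\pi(C)\le\alpha+O(h/\mu).\tag{1}$$

**Good equilibria.** Give each block its own label and each probe a private label. Adding the same constant to every $P$ and every $P_2$ is an automorphism of the network. Hence the $q$ blocks of one direction have equal volume, which is at most $1/q$.

This profile therefore has $\mathrm{cov}=1-o(1)$, $\ell=\eta+o(1)$, and
$$\sum_i\pi_i^2|L_i|\le\sum_a\pi(C_a)^2=o(1).$$
Its potential is $1-2\eta-o(1)$. By Lemma 1, local improvements lead from it in polynomial time to a local equilibrium $\mathcal L^0$ with
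$$\min\{\Psi(\mathcal L^0),W(\mathcal L^0)\}\ge1-2\eta-o(1).\tag{2}$$
A maximizer of $\Psi$ is a Nash equilibrium obeying the same bound. All of this holds in both cases of Lemma 2.

### 4.3 Informative profiles correlate with the blocks

Fix any profile with $W\ge0$. Let $\Pr$ denote the uniform measure on $B$, and let $\lambda$ be a uniformly random block. Define
$$\alpha_a=\Pr(C_a),\qquad \beta_a(\lambda)=\Pr(C_a\mid\lambda)-\alpha_a,\qquad b(\lambda)=\max\{0,\max_a\beta_a(\lambda)\}.$$
The condition $W\ge0$ gives $\sum_a\pi(C_a)^2+c\sum_i|L_i|\le1+cn$. Using (1) and $\sum_i|L_i|\ge N\sum_a\alpha_a$, we obtain
$$\sum_a\alpha_a^2\le2,\qquad \sum_a\alpha_a\le\frac{2\mu}{\eta},\qquad \ell\ge\frac\eta\mu\sum_a\alpha_a-o(1).\tag{3}$$
The functions $\beta_a(j,P(j))$, for $j\in J$, are projections of $\mathbf 1_{C_a}$ onto mutually orthogonal spaces. Bessel's inequality and (3) give
$$\mathbb E_\lambda\beta_a^2\le\frac{\alpha_a}{\mu},\qquad \sum_{a:\alpha_a>\zeta}\mathbb E_\lambda\beta_a^2\le\frac{2}{\zeta\mu}.\tag{4}$$

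**Lemma 3.** *Every profile with $W\ge0$ satisfies*
$$W\le\Pr_\lambda[b(\lambda)>\eta]+o(1),\qquad \Psi\le1-2\eta-2\eta\,\mathbb E_\lambda[1-b(\lambda)]+o(1).$$

*Proof.* Fix $\tau\in(0,1)$. Call a pair $(a,\lambda)$ *strong* if $\alpha_a\le\zeta$ and $\beta_a(\lambda)>\tau$, and *weak* otherwise.

*Weak pairs contribute little.* Let $\omega=\sum_a\mathbb E_\lambda[\beta_a^2\mathbf 1_{\rm weak}]$. By (4), the labels with $\alpha_a>\zeta$ contribute $o(1)$ to $\omega$.

For any other label, $|\beta_a|\le\tau$ on weak pairs. Put $x_a=\mu\,\mathbb E_\lambda[\beta_a^2\mathbf 1_{\rm weak}]$, so that $x_a\le\alpha_a\le\zeta$. Let $f_j(y)$ be $\beta_a(j,y)\mathbf 1_{\rm weak}$ minus its mean over $y$, and let $H=\sum_jf_j(P(j))$. Then
$$\mathbb E[\mathbf 1_{C_a}H]=x_a,\qquad |f_j|\le2\tau,\qquad \sum_j\mathbb Ef_j^2\le x_a.$$
Four-wise independence gives $\mathbb EH^4\le3x_a^2+4\tau^2x_a\le8\tau^2x_a$. By Hölder's inequality, $x_a^4\le\alpha_a^3\cdot8\tau^2x_a$, so $x_a\le2\tau^{2/3}\alpha_a$. Summing with (3) yields
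$$\omega\le4\tau^{2/3}/\eta+o(1).$$

*Strong pairs must be paid for.* Let $M(\lambda)$ be the sum of $\Pr(C_a\mid\lambda)$ over the strong pairs at $\lambda$. By (4), label $a$ has at most $q\alpha_a/\tau^2$ strong blocks. Distinct blocks meet in measure at most $q^{-2}$, so Bonferroni's inequality gives
$$\sum_{\lambda\text{ strong for }a}\Pr(C_a\cap\lambda)\le\alpha_a(1+\zeta/\tau^4).$$
Hence $\mathbb EM\le(1+o(1))\sum_a\alpha_a/\mu$. By (3), $\mathbb EM=O(1)$ and $\ell\ge\eta\,\mathbb EM-o(1)$.

*Bounding the gain.* Each block induces a blow-up of $\Gamma_1$. By the eigenvalue bound, the fraction of its edges that lie inside $C_a$ is at most
$$\Pr(C_a\mid\lambda)^2+(\kappa/q)\Pr(C_a\mid\lambda).$$
Summed over $a$ and averaged over $\lambda$, the second term is $o(1)$. The first term sums to at most $(b+\zeta)M$ over strong pairs. Over weak pairs, its sum has mean at most $\sum_a\alpha_a^2+2\sqrt{2\omega}+\omega$, by Cauchy–Schwarz.

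Every base edge lies in a block, and the edge counts of the blocks sum to $(1+o(1))m$. Also $\sum_a\pi(C_a)^2\ge\sum_a\alpha_a^2-o(1)$. The covered fraction of a block is at most 1, so
$$g\le\mathbb E\min(1,bM)+2\sqrt{2\omega}+\omega+o(1).$$

For $\theta>0$ we have $\min(1,bM)-\theta M\le(1-\theta/b)_+$, where the right side is read as 0 if $b=0$. For $\theta=\eta$, this is at most $\mathbf 1[b>\eta]$. For $\theta=2\eta$, it is at most $1-2\eta-2\eta(1-b)$, because $1/b\ge2-b$ and $\eta\le1/4$.

Apply these two bounds to $W=g-\ell$ and to $\Psi\le g-2\ell$. Since $\tau$ can be arbitrarily small, the lemma follows. □

### 4.4 The problem facing a probe

Keep the profile fixed, and consider a probe $i$ of type $(R,t)$. Put $p=F/t$, so that $DF=Ap$. Write $\Pr(\cdot\mid K)$ for the uniform measure on the region of cell $K$. For a strategy $L$, define
$$U(L)=\frac{2m}{S}\big(u_i(\mathcal L_{-i},L)-c\big),$$
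$$\hat U(L)=\sum_K\Pr\Big(\bigcup_{a\in L}C_a\Bigm|K\Big)-\sum_{a\in L}(Ah\alpha_a+Ap).$$
If $|L|\le Ah$, then (1) and the bound on intersections of regions give $U(L)=\hat U(L)+O(h^3/\mu)$. For larger $L$ both quantities are negative, and both vanish at the empty set. Thus
$$\max U=\max\hat U+o(1).\tag{5}$$

**Definition 2.** *A probe is* faithful *if the following hold for every label $a$.*

1. *For every cell $K$, $\ \big|\Pr(C_a\mid K)-\alpha_a-\sum_{x\in K}\beta_a(\lambda_x)\big|\le\zeta$.*
2. *At most one slot $x$ has $|\beta_a(\lambda_x)|>\zeta$.*
3. *If $\alpha_a>\zeta$, there is no such slot.*

**Lemma 4.** *In a profile with $W\ge0$, all but $o(N)$ probes are faithful.*

*Proof.* Fix a type, and choose the placement and $\xi_0$ uniformly at random. For each condition we apply Markov's inequality and a union bound over slots or cells.

For distinct slots $x,x'$, independence together with (3) and (4) gives
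$$\mathbb E\sum_a\beta_a(\lambda_x)^2\beta_a(\lambda_{x'})^2\le2/\mu^2.$$
So condition 2 fails with probability $O(h^2\zeta^{-4}\mu^{-2})=o(1)$. By (4), condition 3 fails with probability $O(h\zeta^{-3}/\mu)=o(1)$.

For condition 1, fix a cell and condition on its directions being distinct. They then form a uniform $r$-subset $I$ of $J$, and their values are independent and uniform.

For $I'\subseteq J$ with $|I'|\le r$, consider the products $\prod_{j\in I'}\chi_j(P(j))$, where the $\chi_j$ are nontrivial additive characters. Let $f_{I'}$ be the projection of $\mathbf 1_{C_a}$ onto their span. By $2r$-wise independence, these products are orthonormal as $I'$ and the characters vary. Hence $\sum_{I'}\|f_{I'}\|^2\le\alpha_a$.

The density of $C_a$ in the intersection of the cell's blocks is $\sum_{I'\subseteq I}f_{I'}$, evaluated at the values of those blocks. The terms with $|I'|\le1$ add up to $\alpha_a+\sum_{x\in K}\beta_a(\lambda_x)$. The remainder has mean square
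$$\sum_{|I'|\ge2}\Pr[I'\subseteq I]\,\|f_{I'}\|^2\le r^2\alpha_a/\mu^2.$$
Restricting $\xi$ to the neighbors of $\xi_0$ changes the density by a quantity of mean square at most $(\kappa/q)^2\alpha_a$, by the eigenvalue bound for $\Gamma_2$.

By (3), the mean squared errors sum over all labels to $O(1/\mu)$. So the probability that the placement is proper and condition 1 fails is $O(h\zeta^{-2}/\mu)=o(1)$. □

For a set $X$, let $Y_X$ be the maximum of $b(\lambda_x)$ over its $R$ slots. Say that label $a$ is *tied to $X$ with strength $\beta$* if $\beta_a(\lambda_x)=\beta>\zeta$ for some slot $x$ of $X$.

For a faithful probe, a tied label determines $X$ and $\beta$ uniquely. It satisfies $\beta\le Y_X$, $\alpha_a\le\zeta$, and
$$\Pr(C_a\mid K)=\beta\cdot\mathbf 1[K\text{ is a cell of }X]+O(\zeta).\tag{6}$$
Thus a tied community looks to the probe like a thinned copy of a single set of the system.

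**Lemma 5.** *For a faithful probe, every maximizer of $\hat U$ consists of at most $Ah$ labels, all of them tied. Moreover, for every family $\mathcal P$ of pairwise disjoint sets,*
$$\max\hat U\ge A\sum_{X\in\mathcal P}(Y_X-p)_+-o(1).$$

*Proof.* Larger strategies have negative value. If $a$ is not tied, then $\beta_a(\lambda_x)\le\zeta$ at every slot except possibly one filler slot. Hence $\hat U(\{a\})\le1+O(h\zeta)-DF<0$. Since $\hat U(L)\le\hat U(L\setminus\{a\})+\hat U(\{a\})$, no maximizer contains $a$.

For the lower bound, take one label of strength $Y_X$ tied to each $X\in\mathcal P$ with $Y_X>p$. These sets have disjoint collections of cells. The bound follows from (6) and $\alpha_a\le\zeta$, with total error $O(h^2\zeta)=o(1)$. □

### 4.5 Proof of Theorem 1

The algorithm controls the strengths of the labels. We provide enough types that, for one of them, the best strengths are nearly equal and lie just above the price $p$. Any substantial overlap between two labels then wipes out the profit.

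**Constants.** Choose $\eta\le\varepsilon/4$ with $1/\eta$ an integer. Put $z=9/\eta$ and $\gamma=\varepsilon/(20z^4)$, and take $D,D'$ from Lemma 2. Set
$$\sigma=\frac{\eta}{32D},\qquad F=\frac1\sigma,\qquad R_0=\Big\lceil\frac2\varepsilon\Big\rceil,\qquad T=\Big\lceil\frac{4D'}{\gamma\sigma^2}\Big\rceil.$$
Use all types $(2^jR_0,t)$ with $0\le j<T$ and $F\le t\le4F/\eta$. There are constantly many types, so we can choose a constant $\delta>0$ with $\delta n\le N/4$.

By (2), the network and $\mathcal L^0$ form a valid input. Suppose that an algorithm returns a profile as in the theorem. We use it to decide which case of Lemma 2 holds.

**Selecting a type.** Let $\rho(R)$ be the expected maximum of $R$ independent copies of $b(\lambda)$. Lemma 3 gives $\Pr[b>\eta]\ge\varepsilon/2$, so $\rho(R_0)\ge\eta/2$. Since $\rho$ is nondecreasing and at most 1, some $R=2^jR_0$ with $j<T$ satisfies $\rho(2R)-\rho(R)\le1/T$. Fix this $R$ and write $\rho=\rho(R)$.

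If $Y,Y'$ are independent maxima of $R$ copies each, then
$$\mathbb E|Y-\rho|\le\mathbb E|Y-Y'|=2(\rho(2R)-\rho(R))\le2/T.$$
The available prices $F/t$ run from $\eta/4$ to 1 in steps of at most $\sigma$. Fix $t$ with $\rho-3\sigma\le p\le\rho-2\sigma$.

For a probe of type $(R,t)$, call a set $X$ *typical* if $|Y_X-\rho|\le\sigma$. A typical set satisfies
$$\sigma\le Y_X-p\le4\sigma.\tag{7}$$
Under a random placement, each $Y_X$ is distributed as $Y$. The expected number of atypical sets is therefore at most $2D'h/(T\sigma)\le\gamma\sigma h/2$.

Call a probe of this type *good* if she is faithful and has at most $\gamma\sigma h$ atypical sets. By Markov's inequality and Lemma 4, at least $N/3$ probes are good. The selected type and its good probes can be computed from the returned profile in polynomial time.

**Yes case.** Apply Lemma 5 to the partition. By (5) and (7), every good probe has $\max U\ge\sigma Ah/2$. Some good probe $i$ is $\varepsilon$-content, which means that $U(L_i)+DF\ge\varepsilon(\max U+DF)$. For large $h$ this gives
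$$U(L_i)\ge\varepsilon\sigma Ah/3.\tag{8}$$

**No case.** Fix a good probe and a maximizer $L$ of $\hat U$. By Lemma 5, all its labels are tied. For $a\in L$, let $\mathrm{own}_a(K)$ be the fraction of the region of $K$ that is covered by $a$ and by no other label of $L$. For every cell,
$$\sum_{a\in L}\mathrm{own}_a(K)\le1.\tag{9}$$

Let $a\in L$ be tied to $X$. Removing $a$ does not increase $\hat U$, so $\sum_K\mathrm{own}_a(K)\ge Ap$. By (6),
$$\sum_{K\text{ cell of }X}\mathrm{own}_a(K)\ge Ap-o(1).\tag{10}$$
Together with (9), this shows that at most $(1+o(1))/p<z$ labels of $L$ are tied to any one set.

Suppose further that $X$ is typical. By (6) and (7), each term in (10) is at most $p+4\sigma+o(1)$. Hence, over the $t$ cells of any one element of $X$, the average of $\mathrm{own}_a$ is at least
$$p-4\sigma(D-1)-o(1)\ge\eta/8.$$
By (9), the typical sets to which labels of $L$ are tied cover each element at most $8/\eta<z$ times. By Lemma 2(i), there are at most $z^3\gamma h$ such sets.

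A label tied to $X$ has $\hat U(\{a\})\le A(Y_X-p)+O(h\zeta)$. Summing separately over typical and atypical sets, we get
$$\hat U(L)\le z^4\gamma h\cdot4\sigma A+z\gamma\sigma h\cdot A+o(1)\le\varepsilon\sigma Ah/4+o(1).$$
By (5), no good probe satisfies (8).

Testing whether some good probe satisfies (8) therefore distinguishes the two cases in polynomial time. □

### 4.6 Proof of Theorem 2

Take $\eta=1/4$, $\delta=\varepsilon/100$, and $\gamma$ with $4\gamma^{1/4}\le\varepsilon/10$. Use a single type $(1,t)$, with $F\ge2$ and $t$ chosen so that
$$1/e\le p=F/t\le1/e+\varepsilon/10.$$
Then $n\le2N$, and so $\delta n<N/3$.

Suppose that an algorithm, given $\mathcal L^0$, returns a profile as in the theorem. By (2), this profile has $\Psi\ge1/2-\delta-o(1)$. Lemma 1 gives $W\ge0$, and Lemma 3 then gives $\mathbb E[1-b]\le3\delta$.

**Yes case.** Let $\mathcal P$ be the partition. Under a random placement, $\sum_{X\in\mathcal P}(1-Y_X)\le6\delta h$ with probability at least $1/2$. By Lemmas 4 and 5 and equation (5), at least $N/3$ faithful probes have
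$$\max U\ge Ah(1-p-6\delta)-o(1)\ge Ah(1-1/e-\varepsilon/5).$$
One of them, say $i$, has regret at most $1/e-\varepsilon$. Her regret equals $(\max U-U(L_i))S/d_i$, and $d_i\le SAh$. Hence
$$U(L_i)\ge Ah(1-2/e+\varepsilon/2).\tag{11}$$

**No case.** Let $L$ maximize $\hat U$ for a faithful probe, and write $|L|=\theta h$. Since $0\le\hat U(L)\le Ah(1-p\theta)$, we have $\theta\le3$.

All labels of $L$ are tied. By (6), the cells outside their sets contribute $O(h^2\zeta)=o(1)$ to the coverage. Lemma 2(ii) gives
$$\hat U(L)\le Ah\Big(1-e^{-\theta}+\frac{\varepsilon}{10}-\frac\theta e\Big)+o(1)\le Ah\Big(1-\frac2e+\frac\varepsilon{10}\Big)+o(1),$$
because $e^{-\theta}+\theta/e$ is minimized at $\theta=1$. By (5), no faithful probe satisfies (11).

Testing whether some faithful probe satisfies (11) distinguishes the two cases in polynomial time. □

## 5 Conclusion

With the fee as part of the input, the personalized modularity game has informative Nash equilibria that cannot be approximated within any constant factor unless P = NP. Local equilibria can still be strengthened efficiently to regret $1/e$, and this constant is optimal among efficient algorithms that nearly preserve the potential. When the overlap is bounded, exact equilibria can be found at an arbitrarily small constant loss of potential.

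Our reduction needs a fee that is a constant fraction of the benefit of one planted community. We do not know whether Theorems 1 and 2 hold at $c=1/m$. It would also be interesting to find the best dependence on the overlap in Theorem 4.
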